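# Best-of-Both-Worlds Multi-Dueling Bandits with Limited Repetition: Optimal Regret from Multisets to Distinct Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-dueling bandit, the learner fills $m$ slots from $K$ arms and sees only which arm wins. The known best-of-both-worlds algorithm fills the slots with copies of two arms, which a list of search results or recommendations cannot do. We determine the minimax regret against the best feasible slate when each arm may appear at most $c$ times. Under the pairwise-subset choice model, for all $m\ge2$, $1\le c\le m$ and $T\ge K\ge 2m$, it is

$$\Theta\!\left(\sqrt{KT}\;+\;\mathbb 1\{c\text{ divides }m-1\}\Big(\frac{K}{c^2m^2}\Big)^{1/3}T^{2/3}\right),$$

with universal constants and no logarithmic factors. One anytime algorithm attains this rate. The same algorithm has $O(\log T)$ regret whenever preferences are stationary and one slate beats all others. For distinct arms ($c=1$), an arm with gap $\Delta$ costs $\log T/\Delta$ above a threshold of order $1/m$ and $\log T/\Delta^2$ below it, and we prove matching lower bounds on both sides.

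## 1 Introduction

Multi-dueling bandits model systems that display several items and learn from the one a user picks. Akash, Gajane and Singh (2026) gave the first algorithm for this problem with $O(\sqrt{KT})$ Condorcet regret against adversarial preferences and $O(\sum_i\log T/\Delta_i)$ regret against stationary ones. Their reduction, `MetaDueling`, displays about $m/2$ copies of each of two arms. They ask what can be done with slates that compare more than two.

In ranking and recommendation such slates are compulsory, because items cannot be repeated freely. The target is then the best feasible *slate*. The learner does not see whom the winner defeated, and it can display a new arm only by removing another. Do the best-of-both-worlds rates survive?

The answer depends on a divisibility condition. Suppose each arm may be used $c$ times and $c$ divides $m-1$. The best slate then gives one of its arms a single slot, while the other slots may hold much better arms. To compare a challenger with the occupant of that slot, the learner must display both and give up a valuable slot. We show that this is the only obstruction, and we determine its cost.

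### 1.1 Contributions

1. **The minimax rate for every cap.** Theorems 4.1 and 4.2 establish the rate in the abstract. Merely forbidding the slate that repeats one arm $m$ times ($c=m-1$) destroys the $\sqrt T$ rate. Allowing two copies of each arm preserves it when $m$ is even.

2. **Distinct arms.** For $c=1$ the rate is $\sqrt{KT}+(K/m^2)^{1/3}T^{2/3}$. It improves polynomially with the slate size, and is of order $\sqrt{KT}$ exactly when $T=O(Km^4)$. With unrestricted repetition the rate does not depend on $m$.

3. **Both worlds.** Our algorithm, `SlateFTRL`, has logarithmic stochastic regret for every cap. For $c=m$ it recovers both Condorcet bounds of Akash et al. up to constants. For $c=1$, Theorem 4.3 matches its coefficient of $\log T$ for every profile of gaps at most $1/8$, apart from gaps within a constant factor of $1/m$.

### 1.2 Related work

Brost et al. (2016) introduced multi-dueling bandits. Our choice model is that of Saha and Gopalan (2018), and Gajane (2024) studied it with adversarial preferences and Borda regret. Like Akash et al., both allow unrestricted repetition. Saha and Gaillard (2022) obtained best-of-both-worlds bounds for duels. Our regret equals theirs when $c=m=2$.

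Saha and Gopalan (2019) study slates of exactly $m$ distinct arms, but with a stationary multinomial logit model and a full ranking as feedback. Their winner-feedback results allow smaller slates. Cesa-Bianchi and Papini (2026) study adversarial $m$-sets with a Plackett–Luce winner, and their upper bounds use numerical reward feedback as well. Chen et al. (2020) compare matchings by averaging pairwise preferences, in pure exploration.

The split between $\sqrt T$ and $T^{2/3}$ resembles the one between local and global observability in partial monitoring (Bartók et al., 2014). Tsuchiya and Ito (2024) give best-of-both-worlds algorithms for games of the second kind. Those results do not determine the rates here: there can be exponentially many slates, and the comparator's payoff depends on the learner's slate.

Our optimizer builds on Tsallis regularization and self-bounding (Zimmert and Seldin, 2021), two-sided regularizers (Zimmert, Luo and Wei, 2019), the exponent $2/3$ for decoupled exploration (Rouyer and Seldin, 2020), and truncation under moment bounds (Bubeck, Cesa-Bianchi and Lugosi, 2013). The main new ingredients are the sampling schemes of Sections 3.2 and 3.3.

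## 2 Preliminaries

Throughout, $m\ge2$, $K\ge2m$ and $1\le c\le m$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. An oblivious environment chooses matrices $P_t\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$. Let $A_t=P_t-\frac12$, which is skew-symmetric. A *slate* is a vector $n\in\{0,\dots,c\}^K$ with $\sum_i n_i=m$.

**Choice model.** Two slots are drawn uniformly without replacement and duel. The learner sees only the winning arm $I$, so

$$\Pr(I=i\mid n)=n_i\Big(\frac1m+\frac{2(An)_i}{m(m-1)}\Big)\le\frac{2n_i}{m}. \tag{1}$$

For $n_i\ge1$ define the signal $O_i=\frac{m(m-1)}2\big(\frac{\mathbb 1\{I=i\}}{n_i}-\frac1m\big)$. By (1),

$$\mathbb E[O_i\mid n]=(An)_i,\qquad \mathbb E[O_i^2\mid n]\le m^3/n_i. \tag{2}$$

**Regret.** A random slot of slate $u$ beats a random slot of slate $n$ with probability $\frac12+u^\top An/m^2$. The pseudo-regret is

$$R_T=\max_{\text{slates }u}\ \frac1{m^2}\,\mathbb E\sum_{t=1}^T u^\top A_tn_t .$$

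No Condorcet winner is assumed. If one exists and $c=m$, the comparator that repeats it $m$ times gives the Condorcet regret of Akash et al.

**Stochastic setting.** Here $A_t=A$ for all $t$. A slate $u$ is a *Condorcet slate* if $u^\top An\ge0$ for all slates $n$. Equivalently, $u$ maximizes $n\mapsto(Au)\cdot n$. It is *strict* if equality holds only at $n=u$. When $c$ divides $m$, put $g=Au/m$ and define

$$\Delta_i=\min_{j:\,u_j>0}g_j-g_i\quad(u_i=0),\qquad \Delta_{\min}=\min_{i:\,u_i=0}\Delta_i .$$

For $c=m$ these are the usual Condorcet gaps.

**Rounding.** We use dependent rounding (Srinivasan, 2001; Gandhi et al., 2006). Given $Y\ge0$ with integer sum, $\mathrm{Round}(Y)$ is a random integer vector with the same sum and with mean $Y$. Its entries lie in $\{\lfloor Y_i\rfloor,\lceil Y_i\rceil\}$ and have nonpositive pairwise covariances. We also use the following elementary fact, proved in Appendix B.

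**Lemma 2.1 (Bounded Pairwise Independence).** *For any $q_1,\dots,q_N\in[0,\frac12]$, there are pairwise independent Bernoulli variables with these means whose sum never exceeds $4\sum_jq_j+2$.*

## 3 The SlateFTRL Algorithm

Suppose the learner's slate has mean $x$. Skew-symmetry gives $u^\top Ax=(u-x)\cdot Ax$, so it suffices to run online linear optimization with gradient $Ax$. The difficulty is to estimate $(Ax)_i$. Arm $i$ gives a signal only when displayed, and displaying it changes the rest of the slate.

### 3.1 Algorithm Description

Write $m=kc+r$ with $0\le r<c$. The extreme slates are $c\mathbf 1_D+r\mathbf 1_{\{j\}}$ with $|D|=k$ and $j\notin D$. Let $\mathcal Z$ be the convex hull of the corresponding pairs $(\mathbf 1_D,\mathbf 1_{\{j\}})$. A point $z=(y,w)\in\mathcal Z$ has mean slate and gradient

$$x=cy+rw,\qquad G=(cAx,\;rAx).$$

When $r=0$, the block $w$ is omitted.

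Give each coordinate $e$ of $y$ the scale $\sigma_e=\sqrt{cm^3}$, and each coordinate of $w$ the scale $\sigma_e=\sqrt{rm^3}$. A coordinate is *paid* if it represents a single slot. These are the coordinates of $y$ when $c=1$, and those of $w$ when $r=1$. Paid coordinates therefore exist exactly when $c$ divides $m-1$.

In each round the sampling scheme chooses a *price* $\ell_t\ge1$. Let $\tau_t(\ell)$ count the earlier rounds with price $\ell$, and put $\tau_t=\tau_t(\ell_t)$. For $\zeta\in[0,1]$ define

$$p_t(\zeta)=\zeta\,(1+\tau_t\zeta/\ell_t)^{-1/3},\qquad \varphi_{t,e}(\zeta)=\sigma_e\sqrt{\zeta/t}+\mathbb 1\{e\text{ paid}\}\,p_t(\zeta),$$

$$\Phi_{t,e}(\zeta)=\sigma_e\sqrt{(t+t_0)\zeta}+\mathbb 1\{e\text{ paid}\}\sum_\ell\frac{3\ell}2\Big[\big(1+\tau_t(\ell)\zeta/\ell\big)^{2/3}-1\Big],$$

$$\psi_{t,e}(\zeta)=\Phi_{t,e}(\zeta)-\Phi_{t,e}(1)\big(1-(1-\zeta)^{3/4}\big).$$

The function $p_t$ is the exploration budget of a paid coordinate. It is increasing and concave, and

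$$p_t(\zeta)\le\min\Big\{\zeta,\ \Big(\frac{\ell_t}{\tau_t+1}\Big)^{1/3}\zeta^{2/3}\Big\}. \tag{3}$$

A paid coordinate is *active* if $\tau_tz_{t,e}\ge\ell_t$, and *dormant* otherwise. Let $C_1$ be the universal constant of Lemma 3.1 below. Set $C_2=3200C_1$ and $t_0=(1600(C_2+2))^2$.

> **Algorithm 1: `SlateFTRL`.** For $t=1,2,\dots$:
>
> 1. Compute $z_t=\arg\max_{z\in\mathcal Z}\ \sum_{t'<t}\widetilde G_{t'}\cdot z+\sum_e\psi_{t,e}(z_e)$.
> 2. Using Section 3.2 or 3.3, choose $\ell_t$, play a slate and form an estimate $\widehat G_t$.
> 3. For each coordinate $e$, with $\zeta=z_{t,e}$, put
> $$b=\frac{\varphi_{t,e}(\zeta)}{\zeta(1-\zeta)^{1/4}},\qquad B=\frac{\zeta\,|\Phi_{t,e}''(\zeta)|}{200(1-\zeta)^{1/4}}.$$
> Clip $\widehat G_{t,e}$ to $[-B,B]$. Add $(C_2+1)b$ if $\zeta\le\frac12$, and subtract it otherwise. The result is $\widetilde G_{t,e}$.

In the next two subsections we drop $t$ and condition on the past. For an event $E$ that is determined by the learner's randomization and implies $n_i\ge1$, write

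$$[E]=O_i\,\mathbb 1_E/\Pr(E).$$

Its mean is $\mathbb E[O_i\mid E]$, and its second moment is $\mathbb E[O_i^2\mid E]/\Pr(E)$.

### 3.2 Sampling with Repeated Arms ($c\ge2$)

An arm with at least two slots stays on display when its slate is averaged with an independent one. This gives unbiased estimates at no cost. Only an arm with a single slot needs extra exploration.

The price is always $\ell=m^4/c^2$. Draw $(D,j)$ and $(D',j')$ independently from a distribution on the vertices of $\mathcal Z$ with mean $z$. Let $V,V'$ be the corresponding slates. If $r=1$, the round is a *probe of $i$* with probability $\gamma_i=p(w_i)/(2cm)$, for each $i$. All other rounds are *ordinary*.

**Ordinary round.** Choose one of three options uniformly.

- Option 0: play $V$.
- Option 1: play $\mathrm{Round}((V+V')/2)$.
- Option 2: if $r=1$, play $\mathrm{Round}\big(\frac c2(\mathbf 1_D+\mathbf 1_{D'})+\mathbf 1_{\{j\}}\big)$. Otherwise play $V$.

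**Probe of $i$.** If $j=i$, play $V$. Otherwise remove from $V$ the arm $j$ and all copies of one arm of $D$, namely $i$ if $i\in D$ and the first arm of $D$ if not. Draw a fair bit $\beta$. Fill the $c+1$ empty slots with $c-\beta\lfloor c/2\rfloor$ copies of $i$ and $1+\beta\lfloor c/2\rfloor$ copies of $j$.

**Estimates.**

- For $y_i$, use $c\,\big(2[\text{option 1},i\in D]-[\text{option 0},i\in D]\big)$.
- For $w_i$ with $r\ge2$, use $r\,\big(2[\text{option 1},j=i]-[\text{option 0},j=i]\big)$.
- For $w_i$ with $r=1$, use $2[\text{option 2},j=i]-[\text{option 0},j=i]$. If $w_i$ is active, add

$$\frac{1-w_i}{\lfloor c/2\rfloor}\Big([\text{probe of }i,\ j\ne i,\ \beta=1]-[\text{probe of }i,\ j\ne i,\ \beta=0]\Big). \tag{4}$$

### 3.3 Sampling with Distinct Arms ($c=1$)

Now $z=x$ and every coordinate is paid. Correcting each arm separately is too expensive when many slots are undecided. In that case we make many arms displace the same distribution of opponents, and correct them together.

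Let
$$M_s=\sum_j\min\{x_j,(1-x_j)/s\}.$$
The *scale* $s$ is the largest power of two in $[2,m]$ with $M_s\ge40$. If there is none, $s=1$. The price is $\ell=m^4/s^2$.

**Scale $s=1$.** Draw a set $S$ from $\mathrm{Round}(x)$. Independently, the round is a probe of $i$ with probability $\gamma_i=p(x_i)/(2m)$, for each $i$. In a probe of $i\notin S$, replace a uniformly random member of $S$ by $i$. In all other cases play $S$.

A dormant arm uses the estimate $[\text{no probe},i\in S]$. An active arm uses

$$x_i[\text{probe of }i,\ i\in S]+\frac{m(1-x_i)}{m-1}[\text{probe of }i,\ i\notin S]. \tag{5}$$

**Scale $s\ge2$.** Put

$$v_j=\min\{x_j,1-x_j\},\qquad \mu_j=\min\{x_j,(1-x_j)/s\},\qquad d=\sum_jv_j\ge M_s\ge40.$$

The weights $v_j/d+\mu_j/M_s$ sum to $2$, and each is at most $1/40$. Greedy packing therefore splits the arms into at most 80 parts of weight at most $1/20$. Choose a part $U$ uniformly. Let $\nu$ and $\omega$ be the probability vectors on $U^c$ proportional to $v$ and $\mu$, respectively. Set

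$$\Lambda=p(1)+\frac1s\sum_jp(x_j)(1-x_j),\qquad \lambda=\frac s{2m}.$$

The round is a probe with probability $\Lambda/(2m)$, and ordinary otherwise.

*Ordinary round.* Draw pairwise independent bits $(Z_j)_{j\in U}$ with means $x_j$, by applying Lemma 2.1 to the indicators of their less likely values. Let $\xi=\sum_{j\in U}(Z_j-x_j)$, and let $\epsilon$ be an independent fair sign. Play $\mathrm{Round}(Y)$, where

$$Y=Z\ \text{ on }U,\qquad Y=x-\xi\nu+\epsilon(\nu-\omega)\ \text{ on }U^c .$$

*Probe.* Draw $Q\subseteq U$ with $|Q|\le m$ and inclusion probabilities $q_j=p(x_j)/(2\Lambda)$. Let $\bar x$ be the restriction of $x$ to $Q^c$, scaled down to total mass $m-|Q|$. Obtain $Q'$ by deleting each member of $Q$ with probability $\lambda$, using Lemma 2.1. Put

$$Y^0=\mathbf 1_Q+\bar x,\qquad Y^1=\mathbf 1_{Q'}+(1-\lambda)\bar x+N\omega,\qquad N=|Q\setminus Q'|+\lambda(m-|Q|).$$

Draw a fair bit $\beta$ and play $\mathrm{Round}(Y^\beta)$.

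*Estimates.* A dormant arm uses $(1+\epsilon(1-x_i))\,[\text{ordinary},\ i\in U,\ Z_i=1]$. An active arm adds to this

$$\frac{1-x_i}{\lambda(m-1)}\Big([\text{probe},\ \beta=1,\ i\in Q']-(1-\lambda)[\text{probe},\ \beta=0,\ i\in Q]\Big). \tag{6}$$

### 3.4 Key Technical Lemmas

By convention, $s=1$ when $c\ge2$.

**Lemma 3.1 (Sampling).** *For every $z\in\mathcal Z$ with coordinates in $(0,1)$, the schemes above are well defined and play feasible slates. For a universal constant $C_1$:*

1. *$\widehat G_e$ is unbiased for $G_e$ unless $e$ is dormant, in which case its bias is at most $\frac12$.*
2. *$\mathbb E\widehat G_e^2\le C_1\big(\sigma_e^2/z_e+\mathbb 1\{e\text{ active}\}\,\ell/p(z_e)\big)$.*
3. *$m\|\mathbb En-x\|_1\lesssim\sum_{e\text{ paid}}p(z_e)(1-z_e)+\mathbb 1\{s\ge2\}\,s\,p(1)$.*

**Lemma 3.2 (Linear Regret).** *Every coordinate of $z_t$ lies in $(0,1)$. For every vertex $z^\star$ of $\mathcal Z$,*

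$$\mathbb E\sum_{t\le T}(z^\star-z_t)\cdot G_t\ \lesssim\ \mathbb E\sum_{t\le T}\sum_e\varphi_{t,e}(z_{t,e})(1-z_{t,e})^{3/4}.$$

Lemma 3.2 is proved in Appendix A, and Lemma 3.1 in Appendix B.

## 4 Main Results

### 4.1 Best-of-Both-Worlds Guarantee

**Theorem 4.1 (Main Result).** *`SlateFTRL` knows only $K$, $m$ and $c$. It satisfies both of the following for all $T$.*

**(i) Adversarial preferences.** *For every sequence $P_1,\dots,P_T$,*

$$R_T\lesssim\sqrt{KT}+\mathbb 1\{c\text{ divides }m-1\}\Big(\frac K{c^2m^2}\Big)^{1/3}T^{2/3}. \tag{7}$$

**(ii) Stochastic preferences.** *For every cap and every fixed matrix with a strict Condorcet slate $u$, $R_T=O(\log T)$, with a constant depending on the instance. For $c=1$ and a universal constant $C$,*

$$R_T\lesssim\sum_{i:\,u_i=0}\Big(\frac1{\Delta_i}+\frac{\mathbb 1\{\Delta_i\le C/m\}}{\Delta_i^2}\Big)\log(eT)+\frac K{\Delta_{\min}^2}. \tag{8}$$

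*If $c\ge2$ divides $m$, then*

$$R_T\lesssim\sum_{i:\,u_i=0}\frac{\log(eT)}{\Delta_i}+\frac m{c\,\Delta_{\min}}. \tag{9}$$

The proof is in Appendix C. Lemmas 3.1 and 3.2 bound the regret by the budgets $\varphi_{t,e}$. For distinct arms, a large scale makes corrections cheap, while a small scale means that few slots are undecided. The costs of the different scales then form two geometric series, so no logarithmic factor appears. Part (ii) follows by self-bounding. The threshold in (8) arises because $p_t(\zeta)\le\zeta$, so a sufficiently large gap absorbs the whole exploration budget of its arm.

### 4.2 Lower Bounds

**Theorem 4.2 (Minimax Lower Bound).** *For every algorithm and every $T\ge K$, there is a fixed matrix on which $R_T$ is at least a universal constant times the right side of (7). This matrix has a Condorcet slate, and an arm that beats or ties every other arm.*

**Theorem 4.3 (Stochastic Lower Bound).** *Let $c=1$, and fix any $K-m$ numbers $\Delta_i\in(0,\frac18]$. There is a matrix with a strict Condorcet slate and exactly these gaps for which the following holds. If an algorithm has $R_T=O(T^\rho)$ on every fixed matrix, for some $\rho\in(0,1)$, then on this matrix*

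$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ \gtrsim\ (1-\rho)\sum_i\Big(\frac1{\Delta_i}+\frac{\mathbb 1\{\Delta_i\le1/(8m)\}}{\Delta_i^2}\Big).$$

Both theorems are proved in Appendix D.

**Remark 4.4 (Scope of Optimality).** The minimax bounds match for all parameters. The stochastic bounds for $c=1$ match in the worst case over matrices with given gaps, except for gaps between $1/(8m)$ and $C/m$. We do not claim optimality on each individual matrix, or of the coefficient of $\log T$ when $c$ does not divide $m$.

## 5 Discussion and Conclusion

Repeating arms lets a learner test a challenger against an incumbent without disturbing the rest of the slate. The dueling rate $\sqrt{KT}$ persists at all horizons exactly when every arm of an extreme slate holds at least two slots. Otherwise a $T^{2/3}$ term takes over once $T$ exceeds order $K(cm)^4$. In both cases, the minimax rate is compatible with logarithmic stochastic regret.

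The constants in our analysis are large and have not been optimized. The sampling schemes also rely on the linearity of the pairwise-subset model. The corresponding rates for nonlinear choice models are not addressed here.

## A Proof of Lemma 3.2

**Step 1: Decomposition.** Each $\psi_{t,e}$ is strictly concave and vanishes at $0$ and $1$. Its derivative tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Since $\mathcal Z$ meets the open cube, $z_t$ lies in the open cube.

Let $H_t$ be the objective in line 1 of the algorithm. Then

$$\sum_t\widetilde G_t\cdot z^\star=H_{T+1}(z^\star)\le H_1(z_1)+\sum_t\big(H_{t+1}(z_{t+1})-H_t(z_t)\big).$$

Let $\mathcal D_{t,e}$ be the Bregman divergence of $-\psi_{t,e}$. Optimality of $z_t$ gives $H_t(z')-H_t(z_t)\le-\sum_e\mathcal D_{t,e}(z'_e,z_{t,e})$ for all $z'\in\mathcal Z$.

Fix $t$ and $e$, drop these indices, and write $\zeta=z_{t,e}$. The increment $f=\Phi_{t+1}-\Phi_t$ is

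$$f(\zeta)=\sigma\big(\sqrt{t+t_0+1}-\sqrt{t+t_0}\big)\sqrt\zeta+\mathbb 1\{e\text{ paid}\}\int_{\tau}^{\tau+1}\zeta(1+\theta\zeta/\ell)^{-1/3}d\theta .$$

It is concave and increasing, with $f(0)=0$ and $f\le\varphi$. Hence $\delta=\psi_{t+1}-\psi_t$ is concave. Using $f(\zeta)\le f(1)\le f(\zeta)/\zeta$ and $0\le f'(\zeta)\le f(\zeta)/\zeta$, we get

$$\delta(\zeta)\le\Pi,\qquad|\delta'(\zeta)|\le b,\qquad\text{where }\ \Pi:=\varphi(\zeta)(1-\zeta)^{3/4}=b\,\zeta(1-\zeta).$$

Similarly, $H_1(z_1)\le\sqrt{1+t_0}\sum_e\Pi_{1,e}$. Bounding $\delta$ by its tangent at $\zeta$ gives

$$\sum_t(z^\star-z_t)\cdot\widetilde G_t\le H_1(z_1)+\sum_{t,e}\Big(\Pi+\sup_{\zeta'\in[0,1]}\big\{(\widetilde G+\delta'(\zeta))(\zeta'-\zeta)-\mathcal D(\zeta',\zeta)\big\}\Big). \tag{10}$$

**Step 2: Moments.** Put $\kappa=-\Phi''(\zeta)\ge\frac14\sigma\sqrt{t+t_0}\,\zeta^{-3/2}$. Then $\varphi\kappa\ge\sigma^2/(4\zeta)$.

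If $e$ is active, then $\theta=\tau\zeta/\ell\ge1$ and $\kappa\ge\frac{\tau^2}{3\ell}(1+\theta)^{-4/3}$. Therefore

$$p(\zeta)^2\kappa\ge\frac{\ell\theta^2}{3(1+\theta)^2}\ge\frac\ell{12}.$$

In all cases, Lemma 3.1 now gives $\mathbb E\widehat G^2\le16C_1\varphi\kappa\le C_2bB$.

Since $\sigma\ge1$, we also have $\varphi(\zeta)/\zeta\le2\sigma/\sqrt\zeta$. Thus $b/B\le1600/\sqrt{t_0}$, that is, $(C_2+2)b\le B$. Consequently

$$|\widetilde G+\delta'(\zeta)|\le2B,\qquad\mathbb E\big(\widetilde G+\delta'(\zeta)\big)^2\lesssim bB. \tag{11}$$

**Step 3: Stability.** Each summand $\Phi_0$ of $\Phi$ satisfies $\zeta^2|\Phi_0''|\le\zeta\Phi_0'\le\Phi_0$, so $\Phi(1)\ge\zeta^2\kappa$. Treating $\zeta\le\frac12$ and $\zeta>\frac12$ separately,

$$-\psi''(\zeta)=\kappa+\tfrac3{16}\Phi(1)(1-\zeta)^{-5/4}\ge\tfrac1{25}\kappa(1-\zeta)^{-5/4}.$$

On the interval $|\zeta'-\zeta|\le\zeta(1-\zeta)/2$, each summand of $-\psi''$ is at least $(2/3)^{3/2}>\frac12$ times its value at $\zeta$. So on this interval

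$$-\psi''\ge h:=\tfrac1{50}\kappa(1-\zeta)^{-5/4}.$$

Note that $2B=h\zeta(1-\zeta)/2$. By (11), the concave function under the supremum in (10) attains its maximum within the interval. The maximum is therefore at most $(\widetilde G+\delta'(\zeta))^2/(2h)$, and its expectation is $\lesssim bB/h=\Pi/4$.

**Step 4: Bias.** A dormant coordinate has $b\ge p(\zeta)/\zeta\ge2^{-1/3}>\frac12$. Hence $\widehat G$ always has bias at most $b$. Clipping changes its mean by at most $\mathbb E\widehat G^2/B\le C_2b$.

After the shift in line 3, $G-\mathbb E\widetilde G$ has absolute value at most $2(C_2+1)b$. It is nonpositive if $\zeta\le\frac12$ and nonnegative otherwise. Since $z^\star_e\in\{0,1\}$,

$$(z_e^\star-\zeta)(G-\mathbb E\widetilde G)\le2(C_2+1)\,b\min\{\zeta,1-\zeta\}\lesssim\Pi .$$

Taking expectations in (10) and adding these terms proves the lemma. ∎

## B Proofs for the Sampling Schemes

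### B.1 Proof of Lemma 2.1

Pack the indices greedily into blocks of total mean at most $1$. Every block but the last has total above $\frac12$, so there are at most $2\sum_jq_j+1$ blocks.

Within a block, select $\{i,j\}$ with probability $q_iq_j$ and $\{i\}$ with probability $q_i(1-\sum_{j\ne i}q_j)$. Select the empty set with the remaining probability, which is $1-\sum_iq_i+\sum_{i<j}q_iq_j\ge0$. This law has the required marginals and pair probabilities, and it selects at most two indices. Use independent blocks. ∎

### B.2 Proof of Lemma 3.1

Fix an arm $i$ and let $a$ be row $i$ of $A$. Thus $a_i=0$ and $\|a\|_\infty\le\frac12$. By (2), playing $\mathrm{Round}(Y)$ with $Y_i\ge1$ gives $O_i$ the mean $a\cdot Y$.

**Case 1: $c\ge2$.** The probe probabilities sum to at most $\frac12$. Option 2 is feasible because $j\notin D$ and $c/2+1\le c$. The other slates are feasible by construction. All three options have mean $x$.

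If $V_i\ge2$, option 1 displays at least $\lfloor V_i/2\rfloor\ge V_i/3$ copies of $i$. Given $(D,j)$, the means of $O_i$ under options 1 and 0 are $a\cdot(V+x)/2$ and $a\cdot V$. Twice the first minus the second is $a\cdot x$. So the unpaid estimates are unbiased. By (2), their second moments are $\lesssim cm^3/y_i$ and $\lesssim rm^3/w_i$.

If $r=1$, the same computation with option 2 gives mean $a\cdot cy=a\cdot x-a\cdot w$ and second moment $\lesssim m^3/w_i$. The bias is at most $\frac12$.

In a probe of $i$ with $j\ne i$, changing $\beta$ from 0 to 1 raises the mean of $O_i$ by $\lfloor c/2\rfloor a_j$. Hence (4) has mean $a\cdot w$, which cancels the bias. Such a probe displays at least $c/2$ copies of $i$, so (4) has second moment

$$\lesssim\frac{m^3}{c^3\gamma_i}\lesssim\frac\ell{p(w_i)}.$$

Finally, a probe of $i$ differs from $V$ by at most $3c$ in $\ell_1$ norm, and only if $j\ne i$. Thus $\|\mathbb En-x\|_1\le3c\sum_i\gamma_i(1-w_i)$, which gives part 3.

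**Case 2: $c=1$ and $s=1$.** By (3), $\sum_i\gamma_i\le\frac12$. For $j\ne i$, the numbers $x_j-\Pr(j\in S\mid i\in S)$ are nonnegative. They sum to $(m-x_i)-(m-1)\le1$. So the dormant estimate has bias at most $\frac12$, and its second moment is at most $2m^3/x_i$.

In a probe of $i\notin S$, the mean of $O_i$ given $S$ is $\frac{m-1}m\,a\cdot\mathbf 1_S$. Hence (5) has mean $\mathbb E[a\cdot\mathbf 1_S]=a\cdot x$. Its second moment is $\lesssim m^3/\gamma_i\lesssim\ell/p(x_i)$. Part 3 follows from $\|\mathbb En-x\|_1\le2\sum_i\gamma_i(1-x_i)$.

**Case 3: $c=1$ and $s\ge2$.**

*Feasibility.* We have $\Lambda\le1+m/2\le m$, so a round is ordinary with probability at least $\frac12$. The partition gives $\sum_Uv_j\le d/20$, $\nu_j\le v_j/(0.95d)$ and $\omega_j\le\mu_j/38$.

By Lemma 2.1, $|\xi|\le5\sum_Uv_j+2\le d/4+2$. For $j\notin U$, therefore,

$$|Y_j-x_j|\le\Big(\frac{d/4+3}{0.95d}+\frac1{38}\Big)v_j\le v_j .$$

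So $Y\in[0,1]^K$. It has sum $m$ and mean $x$.

For probes, $q_j\le\frac12$ and

$$\sum_jq_j=\sum_jq_j(1-x_j)+\sum_jq_jx_j\le\frac s2+\frac m2\le m.$$

Hence $Q$ can be drawn by dependent rounding with one dummy coordinate. The mass of $x$ outside $Q$ is at least $m-|Q|$, so $\bar x\le x$. Lemma 2.1 gives $N\le4\lambda m+2\le3s$, and so $N\omega_j\le1-x_j$. Both $Y^0$ and $Y^1$ therefore lie in $[0,1]^K$, and both have sum $m$.

*Dormant estimate.* Let $U$ be the part containing $i$. Pairwise independence gives

$$\mathbb E[a\cdot Y\mid Z_i=1,\epsilon]=a\cdot x-(1-x_i)\,a\cdot\nu+\epsilon\,a\cdot(\nu-\omega).$$

Multiply by $1+\epsilon(1-x_i)$ and average over $\epsilon$. The estimate has mean $a\cdot x-(1-x_i)\,a\cdot\omega$, so its bias is at most $\frac12$. Its defining event has probability at least $x_i/160$, so its second moment is $\lesssim m^3/x_i$.

*Correction.* Given $Q$ and $i\in Q'$, every other member of $Q$ is still deleted with probability $\lambda$. The conditional mean of $N$ is thus $\lambda(|Q|-1)+\lambda(m-|Q|)=\lambda(m-1)$, and

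$$\mathbb E[a\cdot Y^1\mid Q,\ i\in Q']=(1-\lambda)\,a\cdot Y^0+\lambda(m-1)\,a\cdot\omega .$$

The law of $Q$ is the same given $i\in Q'$ as given $i\in Q$. Hence (6) has mean $(1-x_i)\,a\cdot\omega$, which cancels the bias.

Both events in (6) have probability $\gtrsim q_i\Lambda/m\gtrsim p(x_i)/m$. Also $\lambda(m-1)\ge s/4$. So (6) has second moment $\lesssim m^4/(s^2p(x_i))=\ell/p(x_i)$.

*Cost.* We have $\mathbb E\|Y^0-x\|_1\le2\sum_jq_j(1-x_j)\le s$ and $\|Y^1-Y^0\|_1\le2N\le6s$. Therefore $m\|\mathbb En-x\|_1\le\frac72s\Lambda$, which is part 3. ∎

## C Proof of Theorem 4.1

Define

$$F_t=\sum_e\sigma_e\sqrt{z_{t,e}/t}\,(1-z_{t,e})^{3/4},\qquad \Gamma_t=\sum_{e\text{ paid}}p_t(z_{t,e})(1-z_{t,e})^{3/4}+\mathbb 1\{s_t\ge2\}\,s_tp_t(1).$$

The maximum defining $R_T$ is attained at an extreme slate. For any extreme slate $u$, with vertex $z^\star$, we have $u^\top A_tx_t=(z^\star-z_t)\cdot G_t$ and $\|A_t^\top u\|_\infty\le m/2$. Lemmas 3.1 and 3.2 therefore give a universal $C_3$ such that

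$$\max\Big\{m^2R_T,\ \mathbb E\sum_tu^\top A_tx_t\Big\}\le C_3\,\mathbb E\sum_t(F_t+\Gamma_t). \tag{12}$$

### C.1 Adversarial Preferences

By Cauchy–Schwarz,
$$F_t\le\big(\sqrt{cm^3kK}+\sqrt{rm^3K}\big)/\sqrt t\le2m^2\sqrt{K/t}.$$
This gives the first term of (7).

If $c$ does not divide $m-1$, then $\Gamma_t=0$. If $c\ge2$ and $r=1$, then (3) and $\sum_iw_i=1$ give $\Gamma_t\le(Km^4/(c^2t))^{1/3}$. Summing over $t$ and dividing by $m^2$ proves (7) in these cases.

Now let $c=1$ and write $s=s_t$. By (3),

$$\Gamma_t\le\Big(\frac{m^4}{s^2(\tau_t+1)}\Big)^{1/3}W,\qquad W=s+\sum_jx_j^{2/3}(1-x_j)^{3/4}.$$

If $2s>m$, then $W\le m+K^{1/3}m^{2/3}\lesssim K^{1/3}s^{2/3}$.

Otherwise $M_{2s}<40$ by the definition of the scale. Split the arms into two classes and apply Hölder's inequality to each.

- Arms with $x_j\le(1-x_j)/(2s)$ have total mass below 40. They contribute $\lesssim K^{1/3}$ to $W$.
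- The other arms satisfy $\sum(1-x_j)<80s$. There are at most $m+80s\le41m$ of them, so they contribute $\lesssim m^{1/4}s^{3/4}$.

Also $s\le m^{1/4}s^{3/4}$. Since $m\le K$, at every scale we obtain

$$\Gamma_t\lesssim\eta_s\Big(\frac{Km^4}{\tau_t+1}\Big)^{1/3},\qquad\eta_s=s^{-2/3}+(s/m)^{1/12}. \tag{13}$$

Over the rounds of a given scale, $\tau_t+1$ takes the values $1,2,\dots$. The sum of $\eta_s$ over powers of two in $[1,m]$ is bounded by a universal constant. Hence $\sum_t\Gamma_t\lesssim(Km^4)^{1/3}T^{2/3}$, which proves (7).

### C.2 Stochastic Preferences

**Step 1: Self-bounding.** A strict Condorcet slate $u$ uniquely maximizes a linear function, so it is extreme. Let $z^\star$ be its vertex, and put $L(z)=u^\top Ax$. Using both bounds in (12),

$$m^2R_T\le\mathbb E\sum_t\big[2C_3F_t-\tfrac12L(z_t)\big]+\mathbb E\sum_t\big[2C_3\Gamma_t-\tfrac12L(z_t)\big]. \tag{14}$$

The linear function $L$ vanishes at $z^\star$ and is positive at every other vertex. Each $|z_e-z^\star_e|$ is affine on $\mathcal Z$. So there are $\delta_e>0$ with

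$$L(z)\ge\sum_e\delta_e|z_e-z_e^\star|\qquad(z\in\mathcal Z).$$

If $c$ divides $m$, then $L(z)=cm\,g\cdot(z^\star-z)\ge cm\sum_{u_i=0}\Delta_iz_i$. Moreover $\sum_{u_j>0}(1-z_j)=\sum_{u_i=0}z_i$. In this case we may take

$$\delta_i=cm\Delta_i/2\quad(u_i=0),\qquad\delta_j=cm\Delta_{\min}/2\quad(u_j>0). \tag{15}$$

**Step 2: Coordinatewise bounds.** We bound the first sum in (14), and the rounds with $s_t=1$ in the second. These rounds share the price $\ell=m^4/c^2$.

For a coordinate with $z^\star_e=0$, use (3) and

$$\sup_{\zeta\ge0}(\chi\zeta^{1/2}-\delta\zeta)\le\chi^2/\delta,\qquad\sup_{\zeta\ge0}(\chi\zeta^{2/3}-\delta\zeta)\le\chi^3/\delta^2 .$$

It contributes $\lesssim(\sigma_e^2/\delta_e)\log(eT)$ to the first sum. If paid, it contributes $\lesssim(\ell/\delta_e^2)\log(eT)$ to the second. The latter contribution is nonpositive when $\delta_e\ge4C_3$, because $p_t(\zeta)\le\zeta$.

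For a coordinate with $z_e^\star=1$, put $\zeta=1-z_e$ and use

$$\sup_{\zeta\in[0,1]}(\chi\zeta^{3/4}-\delta\zeta)\le\min\{\chi,\chi^4/\delta^3\}.$$

Here $\chi$ is a constant times $\sigma_e/\sqrt t$ or $(\ell/(\tau_t+1))^{1/3}$. Comparing each sum with its integral over $(0,\infty)$ gives contributions $\lesssim\sigma_e^2/\delta_e$ and, if the coordinate is paid, $\lesssim\ell/\delta_e^2$.

**Step 3: Rounds with $s_t\ge2$.** Here $c=1$ and $\|x_t-u\|_1\ge d\ge40$, so $L(z_t)\ge20m\Delta_{\min}$. By (13), for a universal $C_4$ these rounds contribute at most

$$\sum_s\sum_{\tau\ge1}\Big(C_4\eta_s(Km^4/\tau)^{1/3}-10m\Delta_{\min}\Big)_+\lesssim\frac{Km^2}{\Delta_{\min}^2}$$

to the second sum in (14).

Steps 2 and 3 give $R_T=O(\log T)$ for every cap. Substituting (15) and $\sigma_e^2=cm^3$, and dividing by $m^2$, gives (8) and (9). ∎

## D Proofs of Lower Bounds

We use the chain rule for the KL divergence between the laws of two interactions. We also use the Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. See Lattimore and Szepesvári (2020, Lemma 15.1 and Theorem 14.2).

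All matrices below have entries in $[-\frac14,\frac14]$, so arm $i$ wins with probability at least $n_i/(2m)$. Bounding KL by $\chi^2$ in (1), the one-round divergence between $A$ and $A'$ is at most $32m^{-3}\sum_in_i((A-A')n)_i^2$. This has two consequences.

- **(a)** If $A-A'$ is supported on row and column $j$, with entries at most $\delta$ in absolute value, the divergence is at most $64\delta^2n_j/m$.
- **(b)** If the matrices differ only on the pair $\{i,o\}$, by $\delta$, the divergence is at most $64c^2\delta^2n_i\mathbb 1\{n_o\ge1\}/m^3$.

### D.1 The $\sqrt{KT}$ Term

Let $\varepsilon=\frac18\sqrt{K/T}$ and $A(i,j)=\theta_i-\theta_j$, with $\theta$ drawn as follows. Reserve $m$ arms. From the rest, form $k=\lfloor m/c\rfloor$ groups of equal size that together cover at least $K/4$ arms. Arms outside the groups have $\theta=0$.

Independently, each group is *null* with probability $\frac12$, meaning that all its arms have $\theta=-\varepsilon$. Otherwise one uniformly chosen *good* arm has $\theta=\varepsilon$, and the rest of the group has $\theta=-\varepsilon$.

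A slate with $c$ copies of each good arm, completed by reserved arms, is a Condorcet slate. The regret against it is $(\varepsilon/m)\sum_gL_g$. Here $L_g$ counts, over all rounds, the displayed copies of bad arms of group $g$ and the missing copies of its good arm.

Let $N_j=\sum_tn_{t,j}$. Fix $j$ in group $g$, and fix the other groups. If $g$ is null, then $L_g\ge N_j$. If $j$ is good, then $L_g\ge cT-N_j$. The event $\{N_j\ge cT/2\}$ and (a) give

$$\mathbb E_{\rm null}L_g+\mathbb E_jL_g\ge\frac{cT}4\exp\big(-256\varepsilon^2\,\mathbb E_{\rm null}N_j/m\big).$$

Average over $g$, $j$ and the other groups. Each group is null with probability $\frac12$, and $\sum_jN_j\le mT$. So the average of $\mathbb E_{\rm null}N_j$ is at most $8mT/K$. By Jensen's inequality and $kc\ge m/2$, the mean regret is at least

$$\frac\varepsilon m\cdot k\cdot\frac{cT}8\,e^{-32}\gtrsim\sqrt{KT}.$$

### D.2 A Contest for the Last Slot

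Suppose $c$ divides $m-1$. Take $(m-1)/c$ *core* arms and one *incumbent* $o$. The remaining arms, at least $K/2$ in number, are *challengers* with parameters $\Delta_i\in(0,\frac18]$. Put $\alpha=\frac18$.

Core arms tie with each other. For a core arm $h$ and challengers $i,j$, set

$$A(h,o)=\alpha,\qquad A(h,i)=\alpha+\Delta_i,\qquad A(o,i)=\Delta_i,$$

and let $A(j,i)$ be $(m-1)(\Delta_j-\Delta_i)$ clipped to $[-\frac18,\frac18]$.

Let $u$ consist of $c$ copies of each core arm and one copy of $o$. Let $J(n)\ge1$ count the non-core slots of $n$. Direct computation gives

$$\frac{u^\top An}{m^2}=\frac1m\Big(\alpha\,(J(n)-1)+\sum_{\text{challengers }i}n_i\Delta_i\Big). \tag{16}$$

Thus $u$ is a strict Condorcet slate, and every other slate has regret at least $\Delta_{\min}/m$ against it, where $\Delta_{\min}=\min_i\Delta_i$. For $c=1$ the gaps are exactly the $\Delta_i$.

Put $N_i=\sum_tn_{t,i}$ and $N_i^o=\sum_tn_{t,i}\mathbb 1\{n_{t,o}\ge1\}$. When $o$ is displayed, challengers occupy at most $J(n)-1$ slots. So under $A$, (16) gives

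$$R_T\ge\frac1m\sum_i\Delta_i\,\mathbb EN_i+\frac1{8m}\sum_i\mathbb EN_i^o. \tag{17}$$

For a challenger $i$, let $u'$ be $u$ with $o$ replaced by $i$. We use two skew-symmetric alternatives $A'$.

**Alternative I.** Raise $A(i,j)$ by $2\Delta_i$ for every $j$ in the support of $u$. The entries of $A'u'$ are:

- $\alpha-\Delta_i\ge0$ on the core;
- $-(m-1)(\alpha-\Delta_i)$ at $i$;
- $-(m-1)\alpha-\Delta_i$ at $o$;
- at most $-(m-1)\alpha$ at every other challenger.

By (a), $\mathrm{KL}\le256\Delta_i^2\,\mathbb EN_i/m$.

**Alternative II**, for $\Delta_i\le1/(8m)$. Raise only $A(i,o)$, by $2m\Delta_i$. The entries of $A'u'$ are:

- $\alpha+\Delta_i$ on the core;
- $-(m-1)(\alpha+\Delta_i)$ at $i$;
- $-(m-1)\alpha-(2m-1)\Delta_i$ at $o$;
- at most $-(m-1)(\alpha+\Delta_i)$ at every other challenger $j$.

The last item holds because $(m-1)(\Delta_j-\Delta_i)\ge-\frac18$, so clipping cannot increase this number. By (b), $\mathrm{KL}\le256c^2\Delta_i^2\,\mathbb EN_i^o/m$.

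In both alternatives $u'$ maximizes $(A'u')\cdot n$, so it is a Condorcet slate. The regret of $u$ against it is $\Delta_i/m$, and each core arm still beats or ties all arms. Apply Bretagnolle–Huber to the event that $u$ is played fewer than $T/2$ times. Writing $R_T'$ for the regret under $A'$,

$$R_T+R_T'\ge\frac{T\Delta_{\min}}{4m}\,e^{-\mathrm{KL}}. \tag{18}$$

### D.3 Proof of Theorem 4.2

Section D.1 gives the first term of (7). The second term is no larger than the first when $T\le Km^4/c^2$. So assume that $c$ divides $m-1$ and that $T>Km^4/c^2$. Give every challenger the parameter

$$\Delta=\frac18\Big(\frac{Km}{c^2T}\Big)^{1/3}\le\frac1{8m}.$$

By (17), some challenger has $\mathbb EN_i^o\le16mR_T/K$. Alternative II for this challenger has $\mathrm{KL}\le4096c^2\Delta^2R_T/K$.

Either $R_T\ge K/(4096c^2\Delta^2)$, or $\mathrm{KL}\le1$ and (18) gives $R_T+R_T'\gtrsim T\Delta/m$. Both quantities are of order $(K/(c^2m^2))^{1/3}T^{2/3}$. ∎

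### D.4 Proof of Theorem 4.3

Use the matrix of Section D.2 with $c=1$ and the prescribed gaps. For each alternative, the left side of (18) is $O(T^\rho)$. Hence $\mathrm{KL}\ge(1-\rho)\log T-O(1)$.

Alternative I then gives, for every challenger,

$$\liminf_{T\to\infty}\frac{\mathbb EN_i}{\log T}\ge\frac{(1-\rho)\,m}{256\Delta_i^2}.$$

Alternative II gives the same bound for $\mathbb EN_i^o$ whenever $\Delta_i\le1/(8m)$. Substituting both into (17) proves the theorem. ∎
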